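\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{cgy}{Theorem A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Nik}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\DeclareMathOperator{\sld}{sl}

\begin{document}

\title{Ergodicity of an Adaptive MCMC Sampler\\ whose Proposals have Moving Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual condition of Diminishing Adaptation requires successive kernels of an adaptive MCMC algorithm to be close in total variation. It fails when candidates are drawn on a line or a surface that moves with the parameter. This paper asks when a bound in probability and vanishing parameter increments still imply ergodicity. For a random walk Metropolis algorithm in $\R^n$ whose increments are an adapted linear image of a distribution on analytic hypersurfaces, we give an exact criterion. Every such adaptation is ergodic if and only if the affine symmetries of each hypersurface move the origin in at most $n-2$ independent directions. Centred ellipsoids satisfy the criterion, while hyperplanes, paraboloids and off-centre spheres do not. For the latter, and for Metropolis-within-Gibbs, an arbitrarily small adaptation can keep the chain in a null set forever. Lipschitz stochastic approximation updates are shown to be ergodic in all these cases.
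\end{abstract}

\section{Introduction}

An adaptive Markov Chain Monte Carlo (MCMC) algorithm draws $X_{t+1}$ from a kernel $P_{\theta_t}(X_t,\cdot)$ whose parameter is tuned from the past of the run. It is called ergodic when the law of $X_t$ converges in total variation to the target $\pi$. \cite{RR07} proved ergodicity under two conditions on the kernels, Containment and Diminishing Adaptation. \cite{Cho26} showed that, for ergodic kernels with suitable continuity, they can be replaced by two conditions on the samples and parameters:
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For every $\delta>0$ there is a compact set $K$ with $\Pr((X_t,\theta_t)\in K)\geq1-\delta$ for all $t$.
\item\label{B2} The distance between $\theta_{t+1}$ and $\theta_t$ tends to $0$ in probability.
\end{enumerate}
Nothing else is asked of the adaptation rule. There is however a structural assumption on the kernels, condition (C2) of that paper: their singular parts consist of atoms whose locations do not depend on $\theta$.

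This paper asks what happens when the singular part moves. Consider candidates $X_t+\theta_tU_{t+1}$, where $\theta_t$ is an invertible matrix and $U_{t+1}$ has a fixed symmetric law $\nu$. If $\nu$ lives on the coordinate axes, this is Metropolis-within-Gibbs along learned directions (see e.g.\ \cite{AT08}). If $\nu$ is uniform on a sphere, the steps have constant length in a learned metric. This second choice is also natural, since the stationary mean squared jump is linear in the law of the radius and so gains nothing from a random radius. In both cases the accepted parts of two nearby kernels are typically mutually singular, and Diminishing Adaptation fails however small the updates are. \emph{For which $\nu$ do \ref{B1} and \ref{B2} still imply ergodicity?}

Suppose that $\nu$ has a density on an analytic hypersurface $S\subset\R^n$, or on several of them. Let $\sld(S)$ be the number of independent directions in which the infinitesimal affine symmetries of $S$ move the origin. Assuming that the non-adaptive kernels are ergodic, we prove three results.
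\begin{itemize}
\item If $\sld(S)\leq n-2$ for each hypersurface, every adaptation satisfying \ref{B1} and \ref{B2} is ergodic (theorem~\ref{th:erg}).
\item If $\nu$ charges a hypersurface with $\sld(S)\geq n-1$, some adaptation satisfying \ref{B1}, with increments decaying as fast as we like, is not ergodic (theorem~\ref{th:fail}). This needs no density, so it covers atoms and coordinate axes.
\item If the update is a locally Lipschitz stochastic approximation with variables bounded in probability, ergodicity holds for smooth supports of any dimension (theorem~\ref{th:lip}).
\end{itemize}
The threshold comes from a dimension count. The states $x$ that can share one surface $x+\theta S$ form a set of dimension $\sld(S)$. To serve a set of states of positive volume, an adaptation must therefore use a family of surfaces of dimension at least $n-\sld(S)$. A family of dimension one can be packed into a null set, whereas a family of dimension two has a smoothing effect.

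The martingale approach to adaptive MCMC \citep{AM06,SV10} also needs continuity of $\theta\mapsto P_\theta$ in a norm at least as strong as total variation. Adapting increasingly rarely \citep{CLR18,HR26} is a way around this, but changes the algorithm. The closest work is \cite{BR24}, which weakens both conditions of \cite{RR07} and obtains weak convergence. In its motivating examples, convergence in total variation already fails without adaptation. Here Containment holds in its original form, and the question is whether adaptation alone can destroy ergodicity.

The tools come from harmonic analysis, where maximal inequalities for spheres \citep{St76,Bo86} and ellipses \citep{LLO25} contrast with Nikodym sets for lines and hyperplanes \citep{Da52,Fa86}. For families of plane curves this alternative is studied by \cite{CG24} and \cite{CCG26}. Our one deep input is a planar local smoothing estimate of \cite{CGY23}. Using such an estimate to treat families of dimension larger than one goes back to \cite{Wo00}, for circles.

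As in \cite{Cho26}, the positive results take the bound in probability as a hypothesis. The rule in theorem~\ref{th:fail} is adversarial and only Borel measurable, and its samples still converge weakly. For arbitrary rules, curved supports of codimension two or more are not classified here.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the conditions, develops the intermediate results and ends with the three theorems. Section~\ref{sec:appli} applies them to two samplers, and two technical lemmas are left to the appendix.

\section{Setting and Notations}\label{sec:setting}

\subsection{Notations}

Throughout, $n\geq2$, $\lambda$ is the Lebesgue measure, and $|\cdot|$ is the Euclidean or operator norm. We write $C_c$ for the continuous functions with compact support, $\|f\|_p$ for the norm of $L^p(\lambda)$, and $\Delta_hf:=f(\cdot+h)-f$. The image of a measure $\mu$ under $F$ is $F_\#\mu$, and the law of $X$ is $\law(X)$. The total variation norm is $\|\mu\|:=\sup_A|\mu(A)|$. The distance $\dbl(\mu,\mu')$ is the supremum of $|\int f\,d(\mu-\mu')|$ over $1$-Lipschitz $f$ with $|f|\leq1$; it metrizes weak convergence. The Wronskian of functions $f_1,\dots,f_m$ of one variable is $\det(f_i^{(j-1)})_{i,j\leq m}$. Constants $C$ may change from line to line.

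\subsection{Setting}

The target $\pi$ has a continuous positive density $g$ on $\R^n$. The parameter space $\Theta$ is the set of invertible $n\times n$ matrices. The increment law $\nu$ is a probability measure invariant under $u\mapsto-u$, with $\nu(\{0\})=0$. Let
\[
\alpha(x,y):=\min\Big(1,\frac{g(y)}{g(x)}\Big),\qquad a(x,\theta):=\int\alpha(x,x+\theta u)\,\nu(du).
\]
The function $a$ is continuous and positive.

An \emph{adaptive process} is a sequence $(X_t,\theta_t)_{t\geq0}$ in $\R^n\times\Theta$, adapted to a filtration $(\F_t)$, which evolves as follows. The pair $(U_{t+1},V_{t+1})$ is $\F_{t+1}$-measurable, independent of $\F_t$, and has law $\nu\otimes\mathrm{Unif}[0,1]$. The candidate is $Y_{t+1}:=X_t+\theta_tU_{t+1}$, and
\[
X_{t+1}:=\begin{cases}Y_{t+1}&\text{if }V_{t+1}\leq\alpha(X_t,Y_{t+1})\quad\text{(acceptance)},\\ X_t&\text{otherwise}.\end{cases}
\]
Auxiliary adaptation variables are absorbed in the filtration. A constant parameter $\theta$ gives the $\pi$-reversible Metropolis kernel $P_\theta$. The process is \emph{ergodic} if $\|\law(X_t)-\pi\|\to0$.

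\section{Main Results}\label{sec:main}

\subsection{Conditions}

Let $D_T(x,\theta):=\|P_\theta^T(x,\cdot)-\pi\|$. Besides \ref{B1} and \ref{B2}, we use the third basic condition of \cite{Cho26}:
\begin{enumerate}[label=(B\arabic*),start=3]
\item\label{B3} For every $(x,\theta)$, $D_T(x,\theta)\to0$ as $T\to\infty$.
\end{enumerate}

A \emph{hypersurface} is a connected embedded real-analytic submanifold $S\subset\R^n$ of dimension $n-1$, not necessarily closed. An affine vector field is a map $\xi(u)=b+Lu$. Its flow at time one is an affine map, denoted $\exp\xi$. The affine fields tangent to $S$ at each of its points form a Lie algebra $\h$, and we define
\[
\sld(S):=\dim\{\xi(0):\xi\in\h\}.
\]
We call $S$ \emph{anchored} if $\sld(S)\leq n-2$, and \emph{sliding} otherwise. A hyperplane is sliding, as it is tangent to $n-1$ independent constant fields. Our geometric condition is the following.
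\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The measure $\nu$ is a countable sum of measures, each absolutely continuous with respect to $\lambda$ or to the surface measure of an anchored hypersurface.
\end{enumerate}

It will be used through an analytic consequence. For a finite measure $\nu'$ with compact support and a compact $K_\Theta\subset\Theta$, let
\begin{equation}\label{eq:M}
Mf(x):=\sup_{\theta\in K_\Theta}\Big|\int f(x+\theta u)\,\nu'(du)\Big|.
\end{equation}
This operator is sublinear, commutes with translations, and maps $C_c$ to $C_c$. We call $\nu'$ \emph{$(p,s)$-smoothing} if for each $K_\Theta$ there is $C$ such that
\begin{equation}\label{eq:smooth}
\|Mf\|_p\leq C\|f\|_p,\qquad\|M\Delta_hf\|_p\leq C|h|^s\|f\|_p\qquad(f\in C_c,\ h\in\R^n).
\end{equation}
\begin{enumerate}[label=(S\arabic*),start=2]
\item\label{S2} For some $p\in[1,\infty)$ and $s\in(0,1]$, $\nu$ is a limit in total variation of $(p,s)$-smoothing probability measures.
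\end{enumerate}

The last two conditions are only needed for theorem~\ref{th:lip}.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} The measure $\nu$ is a countable sum of measures, each absolutely continuous with respect to the volume measure of a $C^\infty$ submanifold of $\R^n$, of any dimension from $0$ to $n$.
\item\label{L2} We have $\theta_t=\vartheta(\psi_t)$ and $\psi_{t+1}=\psi_t+\gamma_tH(\psi_t,X_t,Y_{t+1},X_{t+1})$. Here $\psi_t$ is $\F_t$-measurable and lies in an open subset $\Psi$ of a Euclidean space, which the update preserves. The maps $\vartheta:\Psi\to\Theta$ and $H$ are locally Lipschitz, and the deterministic gains $\gamma_t$ tend to $0$.
\end{enumerate}

\subsection{Containment and Weak Convergence}

Moving supports cause no difficulty for Containment. The next lemma follows the scheme of \cite[Lemma~1 and Proposition~2]{Cho26}, after a change of variables which immobilizes the support.

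\begin{lemma}\label{lem:cont}
Each $D_T$ is continuous. Under \ref{B3}, $D_T\to0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
Let $\omega\in\{0,1\}^T$ be a pattern of rejections and acceptances. Let $W_\omega(x,\theta,\bu)$ be its probability given the increments $\bu=(u_1,\dots,u_T)$; this is a continuous function with values in $[0,1]$. With $\omega\cdot\bu:=\sum_j\omega_ju_j$,
\begin{equation}\label{eq:pattern}
P^T_\theta(x,A)=\sum_\omega\int\mathbf 1_A(x+\theta(\omega\cdot\bu))\,W_\omega(x,\theta,\bu)\,\nu^{\otimes T}(d\bu).
\end{equation}
Pull back both $P^T_\theta(x,\cdot)$ and $\pi$ by $z\mapsto x+\theta z$. The first measure then depends on $(x,\theta)$ only through $W_\omega$, and the second has density $|\det\theta|\,g(x+\theta z)$. Both are continuous in total variation, by dominated convergence and Scheff\'e's lemma. So $D_T$ is continuous. It is non-increasing in $T$, and Dini's theorem applies.
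\end{proof}

Weak convergence follows by the coupling of \cite{RR07}, in the weak form used by \cite{BR24}. We need a version which is uniform over adaptation rules.

\begin{lemma}\label{lem:weak}
For any compact $K\subset\R^n\times\Theta$, $T\geq1$ and $\epsilon>0$, there is $\delta>0$ such that every adaptive process satisfies, for all $t$ and all $j\leq T$,
\begin{multline*}
\dbl(\law(X_{t+j}),\pi)\leq\epsilon+2\sup_KD_j+4\Pr((X_t,\theta_t)\notin K)\\+2\Pr\big(\max_{i\leq T}|\theta_{t+i}-\theta_t|>\delta\big).
\end{multline*}
In particular, \ref{B1}--\ref{B3} imply $\dbl(\law(X_t),\pi)\to0$.
\end{lemma}

\begin{proof}
Run a second chain from $X_t$ with frozen parameter $\theta_t$ and the same variables $(U,V)$. After $j$ steps its law is within $2\sup_KD_j+2\Pr((X_t,\theta_t)\notin K)$ of $\pi$ for $\dbl$.

Take $R$ with $T\nu(|u|>R)\leq\epsilon/8$, and suppose $(X_t,\theta_t)\in K$. As long as the increments have norm at most $R$, the parameters are within $\delta$ of $\theta_t$ and the past decisions agree, the states and candidates of both chains lie in a fixed compact set and differ by at most $TR\delta$. Choose $\delta$ so that $TR\delta\leq\epsilon/2$ and the two values of $\alpha$ differ by at most $\epsilon/(8T)$. The chains then stay within $\epsilon/2$ of each other, except on the two events in the statement and on an event of probability at most $\epsilon/4$. This gives the inequality. The last claim follows with lemma~\ref{lem:cont}.
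\end{proof}

\subsection{Maximal Inequalities}

This subsection shows that \ref{S1} implies \ref{S2}. Let $(\Pi_k)_{k\geq0}$ be a smooth Littlewood--Paley decomposition of the identity on $\R^2$, where $\Pi_k$ selects frequencies of order $2^k$ for $k\geq1$. The next statement is Proposition~5.2 of \cite{CGY23}, together with the reduction to normal form that follows it there. We have reversed signs and written their curvature condition (1.10) as a Wronskian.

\begin{cgy}[Chen, Guo and Yang]
For each $d\geq3$ there is $p_d<\infty$ with the following property. Let $\Gamma(\tau,v)$ be smooth on $\R\times\R^{d-1}$. Suppose that the Wronskian in $\tau$ of $1,\partial_\tau\Gamma,\partial_{v_1}\Gamma,\dots,\partial_{v_{d-1}}\Gamma$ is nonzero at the origin. Let $\chi$ be smooth and supported in a small enough neighbourhood of the origin, depending only on $\Gamma$, and set
\[
\mathcal A_\chi F(x,y,v):=\int F(x+\tau,y+\Gamma(\tau,v))\,\chi(\tau,v)\,d\tau.
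\]
Then for $p>p_d$ and $\epsilon>0$ there is $C$ such that, for all $k\geq1$ and $F\in L^p(\R^2)$,
\[
\|\mathcal A_\chi\Pi_kF\|_{L^p(\R^{d+1})}\leq C\,2^{-kd/p+k\epsilon}\|F\|_p.
\]
\end{cgy}

We first restrict this estimate to two-dimensional sets of curves. A shear removes the need for horizontal translations, and also makes the constant uniform in an auxiliary parameter $\zeta$.

\begin{lemma}\label{lem:plane}
Let $m\geq1$, $l\geq0$ and $d:=m+l\geq3$. Let $p>\max(p_d,d+1)$ and $s:=1/(2p)$. Write $w=(w_1,w')\in\R\times\R^{m-1}$ and $\zeta\in\R^l$. Let $\phi(\tau,w',\zeta)$ be smooth near the origin, and suppose that the Wronskian in $\tau$ of $1,\partial_{w_2}\phi,\dots,\partial_{w_m}\phi$ is nonzero there. For $\chi$ smooth and supported close enough to the origin, set
\[
\mathcal B_\zeta f(w):=\int f(\tau,w_1+\phi(\tau,w',\zeta))\,\chi(\tau,w',\zeta)\,d\tau.
\]
Then there is $C$ such that
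\[
\|\mathcal B_\zeta f\|_{L^p(\mu)}\leq C\|f\|_p,\qquad\|\mathcal B_\zeta\Delta_{(0,h)}f\|_{L^p(\mu)}\leq C|h|^s\|f\|_p
\]
for all $\zeta$, $h\in\R$, $f\in C_c(\R^2)$, and all measures $\mu$ on $\R^m$ giving mass at most $\min(1,r^2)$ to every ball of radius $r$, for every $r>0$.
\end{lemma}

\begin{proof}
Extend $\phi$ smoothly, put $v:=(w',\zeta)$, and define $\Gamma(\tau,v):=\phi(\tau,w',\zeta)+\sigma_\zeta(\tau)$ with
\[
\sigma_\zeta(\tau):=-\phi(\tau,0,\zeta)+\sum_{i=1}^l\zeta_i\tau^{m-1+i}+\tau^{d+1}.
\]
At $v=0$, the functions in Theorem~A are $1,\partial_{w_2}\phi,\dots,\partial_{w_m}\phi$, together with nonzero multiples of $\tau^m,\dots,\tau^d$. Their Wronskian matrix at $\tau=0$ is block triangular and invertible, so the theorem applies.

Let $\Phi:=\mathcal A_\chi\Pi_kF$ with $k\geq1$. Each first derivative of $\Phi$ is a sum of averages of $\Pi_kF$ and of its first derivatives, with amplitudes supported in the support of $\chi$. Theorem~A with $\epsilon=1/(4p)$ and Bernstein's inequality give
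\[
\|\Phi\|_p^p+2^{-kp}\|\nabla\Phi\|_p^p\leq C\,2^{-kd+k/4}\|F\|_p^p.
\]
Tile $\R^{d+1}$ by cubes $Q$ of side $2^{-k}$. Since $p>d+1$, Morrey's inequality on each cube yields
\[
\sum_Q\sup_Q|\Phi|^p\leq C\,2^{k(d+1)}\big(\|\Phi\|_p^p+2^{-kp}\|\nabla\Phi\|_p^p\big)\leq C\,2^{5k/4}\|F\|_p^p.
\]
Let $\mu_\zeta$ be the image of $\mu$ under $w\mapsto(0,w_1,w',\zeta)$. As $\mu_\zeta(Q)\leq C2^{-2k}$,
\begin{equation}\label{eq:decay}
\|\mathcal A_\chi\Pi_kF\|_{L^p(\mu_\zeta)}\leq C\,2^{-3k/(4p)}\|F\|_p.
\end{equation}
This also holds for $k=0$, because $\|\Pi_0F\|_\infty\leq C\|F\|_p$.

Now take $F(\tau,y):=f(\tau,y-\sigma_\zeta(\tau))$, so that $\mathcal B_\zeta f(w)=\mathcal A_\chi F(0,w_1,w',\zeta)$. This shear preserves $\|\cdot\|_p$ and commutes with $\Delta_{(0,h)}$. Summing \eqref{eq:decay} over $k$ proves the first bound. For the second, let $\tilde\Pi_k$ be a slightly wider projection with $\Pi_k\tilde\Pi_k=\Pi_k$. Apply \eqref{eq:decay} to $\tilde\Pi_k\Delta_{(0,h)}F$, whose norm is at most $C\min(1,2^k|h|)\|F\|_p\leq C(2^k|h|)^s\|F\|_p$. The sum over $k$ converges since $s<3/(4p)$.
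\end{proof}

\begin{proposition}\label{prop:smooth}
Condition~\ref{S1} implies condition~\ref{S2}, with $p$ and $s$ depending only on $n$.
\end{proposition}

\begin{proof}
Take $p,s$ from lemma~\ref{lem:plane} with $d=n^2+2n-2$.

\emph{Reductions.} Finite sums of smoothing measures are smoothing. A smooth compactly supported Lebesgue density is smoothing, as one sees by moving $\Delta_h$ onto the density. By approximation in $L^1$ and normalization, it is enough to prove the following for an anchored $S$: almost every $u_0\in S$ has a neighbourhood in $S$ such that every measure $\nu'$ with a smooth density compactly supported there is smoothing.

It suffices to prove \eqref{eq:smooth} when $K_\Theta$ is a small neighbourhood of $\Id$. Indeed, any compact set is covered by finitely many sets $\theta_0K_\Theta$, and each is handled by replacing $f$ with $f\circ\theta_0$. We may also assume $|h|\leq1$, and take the norms on the left of \eqref{eq:smooth} over a small cube $Q_0$ around $0$. Indeed, $Mf$ and $M\Delta_hf$ on $Q_0$ only involve $f$ on a fixed ball, so the $p$-th powers can be summed over a tiling by translates of $Q_0$.

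Finally, choose a basis of $\R^n$ whose vectors are all transversal to $S$ at one point. By analyticity they are transversal at almost every point. Since $\Delta_h$ is a sum of translated differences along these vectors, we may assume that $h$ is a multiple of one of them, say $e$. Use linear coordinates $y=(y',y_n)$ in which $e$ is the last basis vector. Up to a null set, $S$ is covered by countably many graphs $y_n=\phi_0(y')$ over open balls $\Omega\subset\R^{n-1}$. Fix one of them.

\emph{Slicing.} Let $\xi_1=e,\xi_2,\dots,\xi_m$ be a basis of a complement of $\h$ in the space of affine fields. Consider their normal components
\[
N_i(y'):=\big\langle(-\nabla\phi_0(y'),1),\ \xi_i(y',\phi_0(y'))\big\rangle,\qquad N_1=1.
\]
They are linearly independent on $\Omega$, because an affine field tangent to an open part of $S$ is tangent to all of $S$. Choose points $y^1,\dots,y^m\in\Omega$ with $\det(N_i(y^j))\neq0$. Along a nonconstant polynomial path in $\Omega$ passing close enough to these points, the $N_i$ are independent analytic functions of one variable. Their Wronskian is therefore nonzero at some point where the path has nonzero speed.

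Recentring there gives a polynomial curve $\kappa$ with $\kappa(0)=0$ and $\kappa'(0)\neq0$, such that the Wronskian at $\tau=0$ of the functions $\tau\mapsto N_i(y'+\kappa(\tau))$ is nonzero for one $y'\in\Omega$. It is analytic in $y'$, hence nonzero for almost every $y'$. Fix such a point $y_0'$, let $u_0:=(y'_0,\phi_0(y'_0))$, and use near $y_0'$ the coordinates
\[
y'(\tau,z):=y_0'+\kappa(\tau)+z,\qquad z\in\kappa'(0)^\perp\simeq\R^{n-2}.
\]

\emph{Removing the symmetries.} Let $R_w:=\exp(w_1\xi_1)\circ\exp(\sum_{i\geq2}w_i\xi_i)$. By the inverse function theorem, the identity
\[
x+\theta u=R_w(\exp(\eta)u)\quad\text{for all }u
\]
defines smooth coordinates $(w,\eta)\in\R^m\times\h$ for $(x,\theta)$ near $(0,\Id)$. For small $\eta$, the map $\exp\eta$ sends a neighbourhood of $u_0$ in $S$ into our graph. Near $u_0$, the image of that graph under $R_w$ is a graph $y_n=w_1+\phi(\tau,w',z)$, and $\partial_{w_i}\phi(\tau,0,z)=N_i(y'(\tau,z))$ for $i\geq2$. So $\phi$ satisfies the Wronskian condition of lemma~\ref{lem:plane}.

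Let $f_z(\tau,y_n)$ be $f(y'(\tau,z),y_n)$ multiplied by a fixed cutoff in $\tau$ equal to $1$ near $0$. For $\nu'$ supported near $u_0$ and $(x,\theta)$ near $(0,\Id)$,
\[
\int f(x+\theta u)\,\nu'(du)=\iint f_z(\tau,w_1+\phi(\tau,w',z))\,\chi_0(\tau,w',z,\eta)\,d\tau\,dz,
\]
where $\chi_0$ is smooth. After a cutoff in $(w',\eta)$, its support is as close to the origin as lemma~\ref{lem:plane} requires. Only the amplitude depends on $\eta$. Let $\chi$ be $\chi_0$ differentiated once in each coordinate of $\eta$, and put $\zeta:=(z,\eta)$, so that $m+l=n^2+2n-2$. The fundamental theorem of calculus in $\eta$ gives
\begin{equation}\label{eq:slice}
\Big|\int f(x+\theta u)\,\nu'(du)\Big|\leq\int|\mathcal B_\zeta f_z(w(x,\theta))|\,d\zeta,
\end{equation}
where $\zeta$ ranges over a bounded set.

\emph{The dimension count.} Let $x\mapsto\theta(x)\in K_\Theta$ be measurable, and let $\mu$ be the image of $\lambda|_{Q_0}$ under $x\mapsto w(x,\theta(x))$. Write $\h=\h_1\oplus\h_0$, where $\h_0$ consists of the fields of $\h$ vanishing at $0$, so that $\dim\h_1=\sld(S)$. As $\h$ is a Lie algebra, for small $\eta\in\h$ we have $\exp\eta=\exp\eta_1\circ\exp\eta_0$ with small $\eta_i\in\h_i$. Hence $x=R_w(\exp(\eta_1)0)$. If $w$ lies in a given ball of radius $r\leq1$, then $x$ is within $Cr$ of a Lipschitz image of a ball of dimension $\sld(S)$, with uniform constants. That ball of parameters therefore has $\mu$-measure at most
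\[
Cr^{\,n-\sld(S)}\leq Cr^2,
\]
where $C$ does not depend on the choice of $\theta(\cdot)$.

Choose $\theta(x)$ to achieve at least half of the supremum in \eqref{eq:M}. This can be done measurably, since the supremum may be taken over a countable dense set. By \eqref{eq:slice}, Minkowski's inequality, lemma~\ref{lem:plane} and H\"older's inequality,
\[
\|Mf\|_{L^p(Q_0)}\leq C\int\|f_z\|_p\,d\zeta\leq C\|f\|_p.
\]
For real $h$ we have $(\Delta_{he}f)_z=\Delta_{(0,h)}f_z$, so the same argument gives the second bound in \eqref{eq:smooth}.
\end{proof}

\subsection{Continuity of the Marginal Laws}

Inequalities \eqref{eq:smooth} control an average over the current state. The chain may start from a point mass, however, and the adaptation could try to keep it among the exceptional states. An iteration in the style of Moser rules this out.

\begin{lemma}\label{lem:moser}
There is an integer $k=k(n,p,s)$ with the following property. If $\nu'$ is a $(p,s)$-smoothing probability measure and $M$ is given by \eqref{eq:M}, then there is $C$ such that $\|M^kf\|_\infty\leq C\|f\|_p$ for all $f\in C_c$.
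\end{lemma}

\begin{proof}
We use a standard embedding. If $F\in C_c$, $\|F\|_q\leq B$ and $\|\Delta_hF\|_q\leq B|h|^s$ for all $h$, then
\begin{equation}\label{eq:embed}
\|F\|_r\leq CB\quad\text{whenever}\quad0\leq1/q-1/r<s/n.
\end{equation}
To see this, let $\rho_j$ be the uniform density on the ball of radius $2^{-j}$, and let $F_j:=F*\rho_j*\rho_j$. By Young's inequality, $F_{j+1}-F_j=F*(\rho_{j+1}-\rho_j)*(\rho_{j+1}+\rho_j)$ has $L^r$ norm at most $CB2^{-js+jn(1/q-1/r)}$, which is summable.

Fix $\varsigma>1$ with $(1-1/\varsigma)/p<s/n$. Since $|\Delta_hMf|\leq M\Delta_hf$, \eqref{eq:smooth} and \eqref{eq:embed} give $\|Mf\|_{\varsigma p}\leq C\|f\|_p$. By Jensen's inequality, $(Mf)^{q/p}\leq M(|f|^{q/p})$ for $q\geq p$. Hence $\|Mf\|_{\varsigma q}\leq C\|f\|_q$ for every finite $q\geq p$.

Choose $k$ with $q:=\varsigma^{k-1}p>n/s$. By induction $|\Delta_hM^kf|\leq M^k\Delta_hf$, so
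\[
\|M^kf\|_q\leq C\|f\|_p,\qquad\|\Delta_hM^kf\|_q\leq C\|M\Delta_hf\|_p\leq C|h|^s\|f\|_p.
\]
Apply \eqref{eq:embed} with $r=\infty$.
\end{proof}

Assume \ref{S2} and \ref{B1}, and let $\beta>0$. Choose a smoothing probability measure $\nu'$ with $\|\nu-\nu'\|\leq\beta/2$, and a compact $K_\Theta$ with $\Pr(\theta_t\notin K_\Theta)\leq\beta$ for all $t$. Write $M_\beta$ for the corresponding operator \eqref{eq:M}. For $F\in C_c$ and any $\F_t$-measurable $Z$ with values in $[0,1]$, conditioning on $\F_t$ gives
\begin{equation}\label{eq:step}
\big|\E[Z\,F(Y_{t+1})]\big|\leq\E[Z\,M_\beta F(X_t)]+2\beta\|F\|_\infty.
\end{equation}

\begin{proposition}\label{prop:ui}
Assume \ref{S2} and \ref{B1}. For every $\epsilon>0$ there are $T$ and $C$ such that
\[
\E f(X_t)\leq\epsilon\|f\|_\infty+C\|f\|_p
\]
for all $t\geq T$ and all non-negative $f\in C_c$.
\end{proposition}

\begin{proof}
Let $k$ be given by lemma~\ref{lem:moser}; it does not depend on $\beta$. Take a compact $K$ with $\Pr((X_t,\theta_t)\notin K)\leq\epsilon/8$ for all $t$, and let $a_0:=\min_Ka>0$. In any window of $T$ steps, Markov's inequality shows that at least $T/2$ steps start in $K$, except with probability at most $\epsilon/4$. The number of acceptances in the window, minus the sum of the $a(X_i,\theta_i)$, has mean zero and variance at most $T$. For $T$ large, Chebyshev's inequality thus gives, for every window,
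\begin{equation}\label{eq:accept}
\Pr(\text{fewer than $k$ acceptances})\leq\frac\epsilon4+\frac{T}{(a_0T/2-k)^2}\leq\frac\epsilon2.
\end{equation}

Let $A_\omega$ be the event that the $T$ steps preceding time $t$ have pattern $\omega$, and suppose that $\omega$ has $j\geq k$ acceptances. Remove the steps one at a time, starting from the last. A rejection leaves the state unchanged, and we drop its indicator. At an acceptance the new state is the candidate, and we drop the indicator and use \eqref{eq:step}. Since $M_\beta$ does not increase the supremum norm,
\[
\E[\mathbf 1_{A_\omega}f(X_t)]\leq\|M_\beta^jf\|_\infty+2T\beta\|f\|_\infty\leq C_\beta\|f\|_p+2T\beta\|f\|_\infty.
\]
Sum over the at most $2^T$ patterns, with $\beta:=\epsilon/(T2^{T+2})$.
\end{proof}

The next proposition takes the place of Diminishing Adaptation.

\begin{proposition}\label{prop:equi}
Assume \ref{S2}, \ref{B1} and \ref{B2}. Then
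\[
\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \sup\big\{|\E\,\Delta_hf(X_t)|:\ |h|\leq\delta,\ f\in C_c,\ |f|\leq1\big\}=0.
\]
\end{proposition}

\begin{proof}
Call a quantity depending on $(t,h,f)$ \emph{negligible} if it has the property claimed for $\E\,\Delta_hf(X_t)$. Finite sums and uniform limits of negligible quantities are negligible.

First let $b\in C_c$ and a Borel function $c(x,\theta)$ take values in $[0,1]$. We have $b\,\Delta_hf=\Delta_h(bf)-f(\cdot+h)\Delta_hb$. Apply \eqref{eq:step} to $\Delta_h(bf)$, then proposition~\ref{prop:ui} with $\epsilon=\beta$ to $M_\beta\Delta_h(bf)$, and then \eqref{eq:smooth}. For $t$ large this gives
\[
\big|\E[c(X_t,\theta_t)\,b(Y_{t+1})\,\Delta_hf(Y_{t+1})]\big|\leq\|\Delta_hb\|_\infty+6\beta+C_\beta|h|^s\|b\|_p.
\]
As $\beta$ is arbitrary, the left-hand side is negligible.

Next let $W(x,\theta,y)$ be continuous with values in $[0,1]$. The triples $(X_t,\theta_t,Y_{t+1})$ are bounded in probability. Using a fine partition of unity $(b_i)$ on a large ball, we can approximate $W$ by a finite sum $\sum_iW(x,\theta,y_i)b_i(y)$, with arbitrarily small mean error uniformly in $t$. Hence
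\begin{equation}\label{eq:negl}
\E[W(X_t,\theta_t,Y_{t+1})\,\Delta_hf(Y_{t+1})]\quad\text{is negligible.}
\end{equation}

Finally, decompose according to the last acceptance. Let $A_{t,j}$ be the event that $Y_{t+1}$ is accepted and the next $j$ candidates are rejected. By \eqref{eq:accept}, it suffices to show that $\E[\mathbf 1_{A_{t,j}}\Delta_hf(Y_{t+1})]$ is negligible for each fixed $j$. Given $\F_{t+i}$, the next rejection has probability $1-a(X_{t+i},\theta_{t+i})$. By \ref{B1}, \ref{B2} and the continuity of $a$,
\[
\E\,|a(X_{t+i},\theta_{t+i})-a(X_{t+i},\theta_t)|\to0\quad\text{as }t\to\infty.
\]
Also $X_{t+i}=Y_{t+1}$ on $A_{t,i-1}$. Conditioning successively for $i=j,\dots,1$, and then integrating over $V_{t+1}$, we obtain the expectation in \eqref{eq:negl} with
\[
W(x,\theta,y)=\alpha(x,y)(1-a(y,\theta))^j,
\]
up to an error which tends to $0$ uniformly in $f$ and $h$.
\end{proof}

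\subsection{Nikodym Sets}

We turn to sliding hypersurfaces. The following lemma is a form of the classical Venetian blind construction \citep{Da52,Fa86}. Its proof is short, so we include it.

\begin{lemma}\label{lem:blind}
For $r,\epsilon>0$ there is a compact $E\subset\R\times[-r,r]$ whose sections $\{c+b\tau:(c,b)\in E\}$ contain $[-1,1]$ when $|\tau|\leq1/4$, and have measure at most $\epsilon$ when $1/2\leq\tau\leq2$.
\end{lemma}

\begin{proof}
View $(c,b)$ as the line $\tau\mapsto c+b\tau$. A \emph{fan} is the set of lines through a given apex with slopes in a compact interval. Start with finitely many fans with apexes at abscissa $1/2$ and slopes in $[-r,r]$, whose sections cover $[-1,1]$ for $|\tau|\leq1/4$. Let $\Lambda$ be the sum of the lengths of their slope intervals. Put $\delta:=\epsilon/(2\Lambda)$ and $\tau_k:=1/2+k\delta$.

To pass from stage $k$ to stage $k+1$, take each fan, with apex $(\tau_k,y)$, and cut its slope interval into short intervals $I_j$ with midpoints $b_j$. Replace the subfan with slopes $I_j$ by the fan with the same slopes and apex $(\tau_{k+1},y+b_j\delta)$. At any $\tau\leq\tau_k$, the old and new sections have the same midpoint and the new one is longer. So the covering property is preserved, and so is $\Lambda$. Each new line is parallel to an old one, at vertical distance at most $\delta|I_j|$.

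For $\tau\in[\tau_k,\tau_{k+1}]$, the section of stage $k$ consists of $n_k$ intervals of total length at most $\Lambda\delta=\epsilon/2$, where $n_k$ is the number of fans. Make the subdivisions so fine that, for each $k$, the displacements after stage $k$ add up to at most $\epsilon/(4n_k)$. Stop when $\tau_k\geq2$.
\end{proof}

Residual families of lines, and Nikodym sets for rigid motions of curves, are constructed in \cite{Cs01} and \cite{CC19}. Here the affine symmetries of $S$, combined with shears, reduce the construction exactly to lemma~\ref{lem:blind}.

\begin{proposition}\label{prop:nik}
Let $\Sigma$ be a countable union of sliding hypersurfaces. There are a Borel set $\Nik$ with $\lambda(\Nik)=0$ and a $G_\delta$ set $\G\subset\R^n\times\Theta$ such that
\begin{enumerate}[label=(\roman*)]
\item for every $x$, the section $\{\theta:(x,\theta)\in\G\}$ is dense in $\Theta$;
\item $x+\theta(\Sigma\setminus\{0\})\subset\Nik$ whenever $(x,\theta)\in\G$.
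\end{enumerate}
\end{proposition}

\begin{proof}
We may take countable unions of sets $\Nik$ and, by Baire's theorem, countable intersections of sets $\G$. So it suffices to treat a compact neighbourhood $S_0$ of a point $u_0\neq0$ in a sliding hypersurface $S$.

Choose a subspace $\h_1\subset\h$ of dimension $n-1$ on which $\eta\mapsto\eta(0)$ is injective. For small $\eta\in\h_1$, the points $\exp(\eta)0$ form a hypersurface $O$ through $0$. Pick a vector $e$ outside $T_0O$, $T_{u_0}S$ and $\R u_0$. Use linear coordinates in which $u_0$ is the first basis vector and $e$ is the last. Let $S_1$ be a compact neighbourhood of $u_0$ in $S$ which is a graph over the first $n-1$ coordinates and satisfies $1/2\leq y_1\leq2$. Take $S_0$ inside the relative interior of $S_1$.

For small $r>0$, we have $\exp(\eta)S_0\subset S_1$ for all $\eta\in\h_1$ with $|\eta|\leq r$. The corresponding points $\exp(\eta)0$ include a graph over an open neighbourhood $\Omega_r$ of $0\in\R^{n-1}$, on which $|y_1|\leq1/4$ and $|y_n|\leq1/2$. Take $E$ from lemma~\ref{lem:blind}, and let
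\[
L_{c,b}(y):=y+(c+by_1)e,\qquad F:=\bigcup_{(c,b)\in E}L_{c,b}(S_1).
\]
Each vertical fibre of the compact set $F$ is a translate of a section of $E$ at some $\tau\in[1/2,2]$. So $\lambda(F)\leq C\epsilon$. By the covering property, every $x\in\Omega_r\times(-1/2,1/2)$ equals $L_{c,b}(\exp(\eta)0)$ for some $(c,b)\in E$ and $|\eta|\leq r$. The affine map $L_{c,b}\circ\exp\eta$ is then $u\mapsto x+Bu$, where
\[
|B-\Id|\leq Cr\qquad\text{and}\qquad x+BS_0\subset F.
\]
Note that $\Omega_r$ does not depend on $\epsilon$.

Given $k\geq1$, form the sets $\theta_0(q+F)$ for all rational $\theta_0\in\Theta$, $q\in\mathbb Q^n$ and small rational $r$. Use a separate $\epsilon$ for each, so small that their union lies in an open set $\Nik_k$ with $\lambda(\Nik_k)\leq1/k$. For any $x$, $\theta_0$ and $r$, some $q$ has $\theta_0^{-1}x-q\in\Omega_r\times(-1/2,1/2)$. Hence $x+\theta_0BS_0\subset\Nik_k$ for some $B$ with $|B-\Id|\leq Cr$. The open set $\G_k:=\{(x,\theta):x+\theta S_0\subset\Nik_k\}$ therefore has dense sections. Take $\Nik:=\bigcap_k\Nik_k$ and $\G:=\bigcap_k\G_k$.
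\end{proof}

\subsection{Ergodicity with Moving Supports}

We now assemble the three theorems.

\begin{theorem}\label{th:erg}
Suppose that $\nu$ satisfies \ref{S1}, or more generally \ref{S2}, and that \ref{B3} holds. Then every adaptive process satisfying \ref{B1} and \ref{B2} is ergodic.
\end{theorem}

\begin{proof}
By proposition~\ref{prop:smooth}, \ref{S2} holds. Let $\rho$ be a smooth probability density supported in the ball of radius $\delta$. For $f\in C_c$ with $|f|\leq1$, the function $f*\rho$ is bounded by $1$ and has Lipschitz constant at most $\|\nabla\rho\|_1$. Thus
\begin{multline*}
\Big|\E f(X_t)-\int f\,d\pi\Big|\leq\sup_{|h|\leq\delta}|\E\,\Delta_hf(X_t)|\\+(1+\|\nabla\rho\|_1)\,\dbl(\law(X_t),\pi)+\sup_{|h|\leq\delta}\|\Delta_hg\|_1.
\end{multline*}
The supremum of the left-hand side over $f$ is $2\|\law(X_t)-\pi\|$. Let $t\to\infty$, using lemma~\ref{lem:weak}. Then let $\delta\to0$, using proposition~\ref{prop:equi} and the continuity of translations in $L^1$.
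\end{proof}

\begin{theorem}\label{th:fail}
Suppose that \ref{B3} holds, and that $\nu(\Sigma)>0$ for a countable union $\Sigma$ of sliding hypersurfaces. There is a Borel set $\Nik$ with $\pi(\Nik)=0$ and the following property. For every $x_0$ and every sequence $\epsilon_t>0$, there is an adaptive process started at $x_0$, with a Borel rule $\theta_{t+1}=\Phi_t(X_{t+1},\theta_t)$, which satisfies \ref{B1} and \ref{B2} and has
\[
|\theta_{t+1}-\theta_t|\leq\epsilon_t\ \text{ for all }t,\qquad\inf_{t\geq1}\Pr(X_t\in\Nik)>0.
\]
If $\nu(\Sigma)=1$, its whole trajectory lies in $\Nik\cup\{x_0\}$ almost surely, so that $\|\law(X_t)-\pi\|=1$ for every $t$.
\end{theorem}

\begin{proof}
We first make the $\epsilon_t$ so small that \ref{B1} holds whatever the rule. Let $K_\Theta:=\{\theta:|\theta-\Id|\leq1/2\}$. If the parameters stay in $K_\Theta$, then $|X_k|\leq|x_0|+2\sum_{i\leq k}|U_i|$. So for $k\geq1$ there are compact sets $K_k$, independent of the rule, with $\Pr((X_k,\theta_k)\notin K_k)\leq1/k$. By lemma~\ref{lem:cont}, choose increasing integers $T_k$ with $D_{T_k}\leq1/k$ on $K_k$. Let $\delta_k$ be given by lemma~\ref{lem:weak} for $K_k$, $T_{k+1}+1$ and $1/k$. Decrease the $\epsilon_t$ until
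\[
\sum_t\epsilon_t\leq1/4\qquad\text{and}\qquad\sum_{t\geq k}\epsilon_t\leq\delta_k\ \text{ for all }k\geq1.
\]
Any process started at $x_0$ with $|\theta_0-\Id|\leq1/4$ and $|\theta_{t+1}-\theta_t|\leq\epsilon_t$ then has $\dbl(\law(X_t),\pi)\leq7/k$ for $k+T_k\leq t\leq k+1+T_{k+1}$. Its laws converge weakly and are therefore tight. So it satisfies \ref{B1}, as well as \ref{B2}.

Take $\Nik$ and $\G$ from proposition~\ref{prop:nik}. Choose $\theta_0$ with $(x_0,\theta_0)\in\G$ and $|\theta_0-\Id|\leq1/4$. A Borel subset of a product of Polish spaces, all of whose sections are non-meagre, contains the graph of a Borel map \citep[Theorem~18.6]{Ke95}. Hence there are Borel maps $\Phi_t$ with
\[
(x,\Phi_t(x,\theta))\in\G,\qquad|\Phi_t(x,\theta)-\theta|<\epsilon_t.
\]
The resulting process has $(X_t,\theta_t)\in\G$ for all $t$. Thus $Y_{t+1}\in\Nik$ whenever $U_{t+1}\in\Sigma\setminus\{0\}$, which proves the last assertion. In general,
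\[
\Pr(X_{t+1}\in\Nik)\geq\E\int_\Sigma\alpha(X_t,X_t+\theta_tu)\,\nu(du).
\]
The integral is a positive continuous function of $(X_t,\theta_t)$, so by \ref{B1} its expectation is bounded away from $0$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\nu$ be a countable sum of measures, each absolutely continuous with respect to $\lambda$ or to the surface measure of a hypersurface, and assume \ref{B3}. Then \ref{B1} and \ref{B2} imply ergodicity for every adaptive process if and only if $\nu(S)=0$ for every hypersurface $S$ with $\sld(S)\geq n-1$.
\end{corollary}

\begin{proof}
If $\nu$ charges no sliding hypersurface, then \ref{S1} holds and theorem~\ref{th:erg} applies. Otherwise theorem~\ref{th:fail} applies.
\end{proof}

The rule of theorem~\ref{th:fail} reacts to arbitrarily fine details of the state. A Lipschitz rule with vanishing gain cannot do so, and for such rules the symmetries of the support play no role.

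\begin{theorem}\label{th:lip}
Assume \ref{L1}, \ref{L2} and \ref{B3}. If $(X_t,\psi_t)_t$ is bounded in probability in $\R^n\times\Psi$, in the sense of \ref{B1}, then the process is ergodic.
\end{theorem}

\begin{proof}
The pair $(X_t,\psi_t)$ is an inhomogeneous Markov chain. Fix $T$, times $t_k\to\infty$ and points $(x^k,\psi^k)\to(x,\psi)\in\R^n\times\Psi$. Put $\theta:=\vartheta(\psi)$. Let $\mu_k$ be the law of $X_{t_k+T}$ when the chain starts from $(x^k,\psi^k)$ at time $t_k$. We claim that
\begin{equation}\label{eq:lip}
\limsup_k\|\mu_k-\pi\|\leq2D_T(x,\theta).
\end{equation}

Given a pattern $\omega$, all variables are functions of the increments $\bu$. Restrict $\bu$ to a ball. By induction over the $T$ steps, for large $k$ the states and candidates are bounded and Lipschitz in $\bu$, uniformly in $k$. At the same time, each $\psi_{t_k+j}-\psi^k$ has supremum norm and Lipschitz constant $O(\sup_{t\geq t_k}|\gamma_t|)$. So $\theta_{t_k+j}-\theta$ tends to $0$ together with its Lipschitz constant. The same then holds for $F_{k,\omega}-F_\omega$, where $F_{k,\omega}(\bu)$ is the final state and $F_\omega(\bu):=x+\theta(\omega\cdot\bu)$. The conditional probability of the pattern converges pointwise to $W_\omega:=W_\omega(x,\theta,\cdot)$. By dominated convergence,
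\[
\Big\|\mu_k-\sum_\omega(F_{k,\omega})_\#(W_\omega\nu^{\otimes T})\Big\|\to0.
\]

By \ref{L1}, $W_\omega\nu^{\otimes T}$ is a countable sum of absolutely continuous measures on product manifolds. Split each manifold into the open set where the restriction of $F_\omega$ has rank $n$, and its complement. By Sard's theorem, $F_\omega$ maps the complements into a Lebesgue null set. By \eqref{eq:pattern}, their total mass, summed over $\omega$, is therefore at most $D_T(x,\theta)$. On the open sets, the images under $F_{k,\omega}$ converge in total variation to those under $F_\omega$, by lemma~\ref{lem:image}. Hence $\limsup_k\|\mu_k-P^T_\theta(x,\cdot)\|\leq D_T(x,\theta)$, which proves \eqref{eq:lip}.

For any compact $K\subset\R^n\times\Psi$, sequential compactness and the Markov property now give
\[
\limsup_t\|\law(X_t)-\pi\|\leq2\sup_{(x,\psi)\in K}D_T(x,\vartheta(\psi))+\sup_t\Pr((X_t,\psi_t)\notin K).
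\]
Let $T\to\infty$, using lemma~\ref{lem:cont}, and then enlarge $K$.
\end{proof}

\section{Applications}\label{sec:appli}

We return to the two samplers of the introduction. Condition~\ref{B3} is checked with lemma~\ref{lem:b3} of the appendix.

\subsection{Adaptive Metropolis on Ellipsoids}

When $\nu$ is uniform on the unit sphere, the candidate lies on an ellipsoid centred at the current state. Its size and shape may be learned by any rule, for instance by those of \cite{HST01} or of the rank-one MH-CMA of \cite{Cho26}. Part (ii) below shows that curvature is not what decides ergodicity: an arbitrarily small shift of the sphere reverses the conclusion.

\begin{proposition}\label{prop:sphere}
Let $g$ be any continuous positive density.
\begin{enumerate}[label=(\roman*)]
\item Let $\nu$ have a density on a hypersurface $S=-S$ which is not contained in a hyperplane, for example the unit sphere. Then every adaptive process satisfying \ref{B1} and \ref{B2} is ergodic.
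\item Let $\nu$ have a density on $S\cup(-S)$, where $S$ is a sphere not centred at $0$, or a paraboloid $y_n=|y'|^2+c$. Then every $P_\theta$ is ergodic, but some adaptive process satisfying \ref{B1} and \ref{B2} has $\|\law(X_t)-\pi\|=1$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
On a hypersurface which is not flat, analyticity shows that any given tangent direction of dimension $n-1$ occurs only on a null set. In both cases, therefore, the map $(u,u')\mapsto u+u'$ is a submersion at $\nu\otimes\nu$-almost every point, and $\nu*\nu\ll\lambda$. By \eqref{eq:pattern}, the singular mass of $P_\theta^t(x,\cdot)$ is at most the probability of fewer than two acceptances. This tends to $0$ since $a>0$, so lemma~\ref{lem:b3} gives \ref{B3}.

(i) If $b+Lu$ is tangent to $S=-S$, then so is $-b+Lu$, and hence so is the constant field $b$. If there were $n-1$ independent such $b$, then $S$ would be flat. Thus $S$ is anchored, and theorem~\ref{th:erg} applies.

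(ii) Rotations about the centre of the sphere move the origin in $n-1$ directions. For the paraboloid, the fields $y\mapsto(b,2\langle b,y'\rangle)$ with $b\in\R^{n-1}$ are tangent and do the same. So $S$ and $-S$ are sliding, and theorem~\ref{th:fail} applies.
\end{proof}

The cylinder $y_1^2+y_2^2=1$ falls under (i) and has $\sld(S)=n-2$. An off-centre sphere has $\sld(S)=n-1$. Both sides of the threshold therefore occur in every dimension.

\subsection{Metropolis-within-Gibbs along Learned Directions}

Let $\nu$ be the law of $Ze_I$, where $Z$ is standard normal and $e_I$ is an independent, uniformly chosen vector of the canonical basis. Each step is then a Metropolis move along a column of $\theta_t$. These directions can be learned by the following form of the adaptive Metropolis recursion of \cite{HST01}:
\begin{equation}\label{eq:am}
\begin{aligned}
m_{t+1}&=m_t+\gamma_t(X_{t+1}-m_t),\\
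C_{t+1}&=C_t+\gamma_t\big((X_{t+1}-m_t)(X_{t+1}-m_t)^T+\epsilon\Id-C_t\big).
\end{aligned}
\end{equation}
Here $m_0$ and a positive definite $C_0$ are fixed, $\epsilon>0$, and $\gamma_t\in(0,1)$ tends to $0$. The matrix $\theta_t$ is a fixed positive multiple of the square root, or of the Cholesky factor, of $C_t$. The moment hypothesis below is the one used in \cite[Proposition~4]{Cho26} for full-dimensional Gaussian proposals.

\begin{proposition}
Let $\nu$ be as above.
\begin{enumerate}[label=(\roman*)]
\item If \ref{B3} holds and $\sup_t\E|X_t|^2<\infty$, the sampler adapted by \eqref{eq:am} is ergodic.
\item For the standard normal target, \ref{B3} holds. Yet for any sequence $\epsilon_t>0$, some adaptive process with $|\theta_{t+1}-\theta_t|\leq\epsilon_t$ satisfies \ref{B1} and \ref{B2} and almost surely never leaves a fixed set of $\pi$-measure zero.
\end{enumerate}
\end{proposition}

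\begin{proof}
(i) Conditions \ref{L1} and \ref{L2} hold with $\psi_t=(m_t,C_t)$. By convexity, $\E|m_t|^2$ and then $\E\operatorname{tr}C_t$ are bounded. The eigenvalues of $C_t$ are at least the smaller of $\epsilon$ and the least eigenvalue of $C_0$. So $(X_t,\psi_t)$ is bounded in probability, and theorem~\ref{th:lip} applies.

(ii) One of the numbers $\langle x,\pm z\rangle$ is non-positive, so $\alpha(x,x+z)+\alpha(x,x-z)\geq e^{-|z|^2/2}$. For fixed $\theta$, each direction is thus proposed and accepted with a probability bounded below uniformly in $x$. The paths on which every direction has been accepted contribute an absolutely continuous measure to \eqref{eq:pattern}. Also $\nu^{*n}$ has a nonzero absolutely continuous part. Lemma~\ref{lem:b3} gives \ref{B3}. Each axis lies in a hyperplane, so theorem~\ref{th:fail} applies with $\nu(\Sigma)=1$.
\end{proof}

\appendix
\section*{Appendix}

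Both lemmas are of a standard kind. For results more general than the second, see \cite{ABP99}.

\begin{lemma}\label{lem:b3}
Suppose that some convolution power $\nu^{*k}$ has a nonzero absolutely continuous part. Suppose also that, for all $(x,\theta)$, the mass of the singular part of $P^t_\theta(x,\cdot)$ tends to $0$. Then \ref{B3} holds.
\end{lemma}

\begin{proof}
Let $f$ be the even density of that absolutely continuous part. Then $\nu^{*2k}$ dominates the density $\min(f,1)*\min(f,1)$, which is continuous and positive at $0$. So on any given ball, $\nu^{*t}$ dominates a positive multiple of $\lambda$ for all large $t$. Since $\alpha>0$, it follows that if $\lambda(A)>0$ then $P^t_\theta(x,A)>0$ for all large $t$.

The kernel is thus irreducible and aperiodic. Such a kernel converges in total variation to its invariant law from $\pi$-almost every point \citep[Theorem~4]{RR04}, hence from $\lambda$-almost every point. For every $x$ and $t$, $\lim_TD_T(x,\theta)$ is then at most the singular mass of $P^t_\theta(x,\cdot)$.
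\end{proof}

\begin{lemma}\label{lem:image}
Let $F$ be a smooth submersion from a manifold to $\R^n$, and let $\mu$ be a finite absolutely continuous measure on the manifold. Suppose that, locally, $F_k-F$ tends to $0$ uniformly and its Lipschitz constant tends to $0$. Then $\|(F_k)_\#\mu-F_\#\mu\|\to0$.
\end{lemma}

\begin{proof}
By approximation and a partition of unity, we may assume that $\mu$ has a continuous density $\rho(v,z)$, compactly supported in a small chart where $F(v,z)=v$. After a cutoff, $F_k(v,z)=v+R_k(v,z)$ on the support of $\rho$, where $R_k$ is globally defined and tends to $0$ together with its Lipschitz constant. For large $k$, each map $v\mapsto v+R_k(v,z)$ is a bi-Lipschitz bijection of $\R^n$. These maps tend uniformly to the identity, and their Jacobians tend to $1$ in $L^\infty$. By the change of variables formula, the image of $\rho(v,z)\,dv$ has a density converging to $\rho(\cdot,z)$ in $L^1$. Integrate over $z$.
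\end{proof}

\begin{thebibliography}{99}

\bibitem[Alexandrova et~al.(1999)]{ABP99}
D.~E. Alexandrova, V.~I. Bogachev and A.~Yu. Pilipenko. On the convergence of induced measures in variation. \emph{Sb. Math.} 190, 1999.

\bibitem[Andrieu and Moulines(2006)]{AM06}
C.~Andrieu and \'E.~Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} 16, 2006.

\bibitem[Andrieu and Thoms(2008)]{AT08}
C.~Andrieu and J.~Thoms. A tutorial on adaptive MCMC. \emph{Stat. Comput.} 18, 2008.

\bibitem[Bourgain(1986)]{Bo86}
J.~Bourgain. Averages in the plane over convex curves and maximal operators. \emph{J. Analyse Math.} 47, 1986.

\bibitem[Brown and Rosenthal(2024)]{BR24}
A.~Brown and J.~S. Rosenthal. Weak convergence of adaptive Markov chain Monte Carlo. arXiv:2406.00820, 2024.

\bibitem[Chang et~al.(2026)]{CCG26}
A.~Chang, M.~Chen, S.~Guo, M.~Shen, T.~Yang and J.~Zahl. On planar Nikodym-type sets. arXiv:2609.39217, 2026.

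\bibitem[Chang and Cs\"ornyei(2019)]{CC19}
A.~Chang and M.~Cs\"ornyei. The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets. \emph{Proc. London Math. Soc.} 118, 2019.

\bibitem[Chen and Guo(2024)]{CG24}
M.~Chen and S.~Guo. The dichotomy of Nikodym sets and local smoothing estimates for wave equations. arXiv:2402.15476, 2024.

\bibitem[Chen et~al.(2023)]{CGY23}
M.~Chen, S.~Guo and T.~Yang. A multi-parameter cinematic curvature. arXiv:2306.01606, 2023.

\bibitem[Chimisov et~al.(2018)]{CLR18}
C.~Chimisov, K.~{\L}atuszy\'nski and G.~O. Roberts. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

\bibitem[Chotard(2026)]{Cho26}
A.~Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

\bibitem[Cs\"ornyei(2001)]{Cs01}
M.~Cs\"ornyei. How to make Davies' theorem visible. \emph{Bull. London Math. Soc.} 33, 2001.

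\bibitem[Davies(1952)]{Da52}
R.~O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. \emph{Proc. Cambridge Philos. Soc.} 48, 1952.

\bibitem[Falconer(1986)]{Fa86}
K.~J. Falconer. Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.} 53, 1986.

\bibitem[Haario et~al.(2001)]{HST01}
H.~Haario, E.~Saksman and J.~Tamminen. An adaptive Metropolis algorithm. \emph{Bernoulli} 7, 2001.

\bibitem[Hofstadler and Rudolf(2026)]{HR26}
J.~Hofstadler and D.~Rudolf. Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018, 2026.

\bibitem[Kechris(1995)]{Ke95}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Lee et~al.(2025)]{LLO25}
J.~Lee, S.~Lee and S.~Oh. The elliptic maximal function. \emph{J. Funct. Anal.} 288, 2025.

\bibitem[Roberts and Rosenthal(2004)]{RR04}
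G.~O. Roberts and J.~S. Rosenthal. General state space Markov chains and MCMC algorithms. \emph{Probab. Surv.} 1, 2004.

\bibitem[Roberts and Rosenthal(2007)]{RR07}
G.~O. Roberts and J.~S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.} 44, 2007.

\bibitem[Saksman and Vihola(2010)]{SV10}
E.~Saksman and M.~Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem[Stein(1976)]{St76}
E.~M. Stein. Maximal functions: spherical means. \emph{Proc. Natl. Acad. Sci. USA} 73, 1976.

\bibitem[Wolff(2000)]{Wo00}
T.~Wolff. Local smoothing type estimates on $L^p$ for large $p$. \emph{Geom. Funct. Anal.} 10, 2000.

\end{thebibliography}

\end{document}
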